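\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cp}{\textup{cp}}
\newcommand{\Vm}{V_{\textup{max}}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\Opt}{\textup{Opt}}
\newcommand{\Comp}{\textup{Comp}}
\newcommand{\KL}{D_{\textup{KL}}}
\newcommand{\eb}{\epsilon_{\textup{CFA}}}
\newcommand{\teb}{\widetilde\epsilon_{\textup{CFA}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\tr}{tr}

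\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Beyond Threshold-Wise Concentration: Short Proofs for\\
Offline Policy Optimization with Parametric Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two main theorems of \citet{li2026}, which bound the regret of a least-squares
update (LSPU) and a distributionally robust update (DRPU) for parametric policies in offline
reinforcement learning. The original proofs use a matrix Chernoff bound, a vector Freedman
inequality, and an empirical Bernstein analysis of random CVaR thresholds. We give short,
self-contained proofs of both theorems, under the same hypotheses and with smaller constants.
For DRPU, we observe that the robust loss is Lipschitz in the \emph{square roots} of tail
probabilities, so one estimate on binomial probabilities suffices. For LSPU, two elementary
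recursions replace the imported inequalities, and Pythagoras' theorem shows that the $N^{-1/2}$
term of the original bound is unnecessary. Beyond textbook facts, the only result we quote is
the Golden--Thompson trace inequality.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) asks for a policy that competes with any comparator covered
by a fixed dataset. Pessimistic actor-critic methods achieve this when the actor is built from
the critics state by state \citep{xie2021}. \citet{li2026} extended the theory to actors with
their own parameters. Their main theorems (Theorems~4 and~5 there) are finite-sample regret
bounds for two updates, LSPU and DRPU.

To see where the difficulty lies, take DRPU with $N$ samples and coverage constant $\CC$. It
minimizes the empirical Conditional Value-at-Risk (CVaR) of a residual $Z$,
\[
\min_{\tau\in\RR}\bigl\{\tau+\CC\,\hE[(Z-\tau)_+]\bigr\}.
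\]
A direct use of Hoeffding's inequality gives an error of order $\CC/\sqrt N$, whereas the theorem
asserts $\sqrt{\CC/N}$. The original proof gains the missing factor from the small variance of
$(Z-\tau)_+$ at an optimal threshold. It must therefore follow two thresholds, one of them
random, and prove a different variance-sensitive inequality for each.

We show that no threshold needs to be estimated, and we also shorten the analysis of LSPU. Our
contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{LSPU from first principles.} In Section~\ref{sec:lspu}, we prove the LSPU theorem
with its original burn-in condition and complexity measure, without quoting a concentration
inequality. The statistical term improves from order $N^{-1/2}$ to order $N^{-1}$, up to the
complexity measure.
\item \textbf{DRPU from a binomial estimate.} In Section~\ref{sec:drpu}, we write CVaR as an
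integral of tail probabilities. The factor $\sqrt\CC$ then appears as a deterministic Lipschitz
constant. This is the main simplification.
\item \textbf{No loss of strength.} In Section~\ref{sec:compare}, we check that our bounds imply
both main theorems, as well as the explicit versions in the appendices of \citet{li2026}.
\end{itemize}
Appendix~\ref{app:rw} credits the earlier ideas on which we rely.

\section{Preliminary}

\paragraph{Markov Decision Processes.}
We use the setting of \citet{li2026}: a discounted MDP whose state space $\cS$ and action space
$\cA$ are finite and of any size. Fix a comparator policy $\pi_\cp$. We write $\EE_\cp$ for
expectation under its normalized discounted occupancy
$d^{\pi_\cp}(s,a)=d^{\pi_\cp}(s)\pi_\cp(a|s)$, and set
$\KL(\pi_\cp\|\pi)=\EE_\cp[\log(\pi_\cp(a|s)/\pi(a|s))]\ge0$.

\paragraph{Offline RL.}
The actor receives $N$ independent pairs $(s,a)$ from a distribution $d^D$ and reuses them in
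every round. Population and sample averages are denoted by $\EE_D$ and $\hE$. Critics belong to
a class $\cF$ of functions $\cS\times\cA\to[0,\Vm]$, where $\Vm>0$.

\begin{assumption}[Data Coverage]\label{ass:data}
$d^{\pi_\cp}\le\CC\,d^D$ pointwise. In particular, $\CC\ge1$.
\end{assumption}

\paragraph{Actor updates.}
Fix a norm on $\RR^\dd$, an initial parameter $\theta_1$ and a step size $\eta>0$, all
deterministic. In round $k=1,\dots,K$, the actor plays $\pi_k=\pi_{\theta_k}$, receives a critic
$f_k\in\cF$ that may depend on the data, and sets $\theta_{k+1}=\theta_k+\eta v_k$ with
$\|v_k\|\le B_L$. All iterates lie in $\Theta=\{\theta:\|\theta-\theta_1\|\le\eta B_LK\}$.

\begin{assumption}[Policy Class]\label{ass:policy}
For every $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $G$-Lipschitz and $\beta$-smooth
on $\Theta$. That is, the score $\phi_\theta=\nabla_\theta\log\pi_\theta$ satisfies
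$\|\phi_\theta\|_*\le G$ and $\|\phi_\theta-\phi_{\theta'}\|_*\le\beta\|\theta-\theta'\|$.
Moreover, $\KL(\pi_\cp\|\pi_1)<\infty$.
\end{assumption}

With $f(s,\pi)=\EE_{a\sim\pi(\cdot|s)}[f(s,a)]$, the \emph{regret} and the \emph{residuals} are
\[
\Reg_K=\sum_{k=1}^K\EE_\cp\bigl[f_k(s,a)-f_k(s,\pi_k)\bigr],\qquad
Z_{f,\theta,v}(s,a)=f(s,a)-f(s,\pi_\theta)-v^\top\phi_\theta(s,a).
\]
We abbreviate $Z_{k,v}=Z_{f_k,\theta_k,v}$. If $\|v\|\le B_L$, then
$|Z_{f,\theta,v}|\le B:=\Vm+GB_L$.

\paragraph{Math notation.}
We write $\|g\|_D=(\EE_D[g^2])^{1/2}$ and $\|g\|_N=(\hE[g^2])^{1/2}$. The centers of a cover
belong to the set being covered. As in \citet{li2026}, all covering numbers that appear are
assumed finite. The confidence parameter is $\delta\in(0,1)$.

\section{Actor Guarantees from Exponential Moments}

Both theorems start from the regret lemma for natural policy gradient \citep{agarwal2021}, in the
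form used by \citet{li2026}. We include its proof in Appendix~\ref{app:regret}.

\begin{lemma}[Regret Decomposition]\label{lem:regret}
Under Assumption~\ref{ass:policy},
\[
\frac{\Reg_K}{K}\le\Opt+\frac1K\sum_{k=1}^K\EE_\cp[Z_{k,v_k}],\qquad
\Opt:=\frac{\KL(\pi_\cp\|\pi_1)}{\eta K}+\frac{\beta\eta B_L^2}{2}.
\]
\end{lemma}

The step size $\eta=\sqrt{2\KL(\pi_\cp\|\pi_1)/(\beta KB_L^2)}$ gives
$\Opt=B_L\sqrt{2\beta\KL(\pi_\cp\|\pi_1)/K}$. It remains to bound $\EE_\cp[Z_{k,v_k}]$. Every
probability bound below comes from Markov's inequality applied to $\sum_je^{U_j}$:
\begin{equation}\label{eq:markov}
\EE[e^{U_j}]\le e^{c}\ \text{ for }j=1,\dots,M
\quad\Longrightarrow\quad
\Pr\Bigl[\max_jU_j\le c+\log\frac M\delta\Bigr]\ge1-\delta.
\end{equation}

\subsection{Least Square Policy Update}\label{sec:lspu}

For LSPU the norm is Euclidean, and $v_k$ minimizes $\|Z_{k,v}\|_N^2$ over $\|v\|\le B_L$. The
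following are the regression hypotheses of \citet{li2026}; our $\lambda$ is their
$\lambda_{\textup{min}}$.

\begin{assumption}[LSPU Approximation Error]\label{ass:lspu}
Fix $\lambda>0$. Let $\Sigma_\theta=\EE_D[\phi_\theta\phi_\theta^\top]$ and
$\Theta_\lambda=\{\theta\in\Theta:\Sigma_\theta\succeq\lambda I\}$. All pairs $(f_k,\theta_k)$
lie in a deterministic set $\cU\subseteq\cF\times\Theta_\lambda$. For each $(f,\theta)\in\cU$,
the minimizer $v^*$ of $\|Z_{f,\theta,v}\|_D$ over $\RR^\dd$ and its residual
$\epsilon_{f,\theta}=Z_{f,\theta,v^*}$ satisfy
\[
\|v^*\|\le B_L,\qquad\|\epsilon_{f,\theta}\|_D^2\le\eb,\qquad
\|\epsilon_{f,\theta}\|_\infty\le b\le B.
\]
\end{assumption}

Put $\kappa=G^2/\lambda\ge1$. Let $M_\Sigma$ be the size of a $\lambda/(16G\beta)$-cover of
$\Theta_\lambda$, with $M_\Sigma=1$ if $\beta=0$. Let $M_L$ be the covering number of
$\cH=\{\phi_\theta\epsilon_{f,\theta}:(f,\theta)\in\cU\}$ at radius $GB/N^2$ in the norm
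$\sup_{s,a}\|h(s,a)\|$, and set $\Comp_L=\log(2M_L/\delta)$.

\begin{theorem}[Main Theorem for LSPU]\label{thm:lspu}
Suppose Assumptions~\ref{ass:data}, \ref{ass:policy} and~\ref{ass:lspu} hold, and
$N\ge32\kappa\log(2\dd M_\Sigma/\delta)$. With probability at least $1-\delta$, LSPU satisfies
\[
\frac{\Reg_K}{K}\le\Opt+\sqrt{\CC\eb\Bigl(1+\frac{64\kappa\Comp_L}{N}\Bigr)}
+\sqrt{\CC\kappa}\Bigl(\frac{5b\,\Comp_L}{N}+\frac{2B}{N^2}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lspu}. Since $\sqrt{1+x}\le1+x/2$, the bound exceeds
$\Opt+\sqrt{\CC\eb}$ by only $\cO(\Comp_L/N)$, even when $\eb>0$. The reason is that the
approximation and estimation errors are orthogonal under $d^D$, so their squares add.

\subsection{Distributionally Robust Policy Update}\label{sec:drpu}

For DRPU the norm is arbitrary and $B_L=\Vm$, so $B=\Vm(1+G)$. The population and empirical
losses are
\[
\ell_k(v)=\max_{\substack{0\le w\le\CC\\ \EE_D[w]=1}}\bigl|\EE_D[wZ_{k,v}]\bigr|,\qquad
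\widehat\ell_k(v)=\max_{\pm}\,\min_{\tau\in\RR}
\bigl\{\tau+\CC\,\hE[(\pm Z_{k,v}-\tau)_+]\bigr\},
\]
and $v_k$ minimizes $\widehat\ell_k$ over $\|v\|\le\Vm$.

\begin{assumption}[DRPU Approximation Error]\label{ass:drpu}
$\min_{\|v\|\le\Vm}\ell_k(v)\le\teb$ for every $k$.
\end{assumption}

Let $M_Z$ be the sup-norm covering number of
$\cZ=\{Z_{f,\theta,v}:f\in\cF,\ \theta\in\Theta,\ \|v\|\le\Vm\}$ at radius $r=B/(4\CC N)$, and
set $\Gamma_D=\log(2(N+1)M_Z/\delta)$.

\begin{theorem}[Main Theorem for DRPU]\label{thm:drpu}
Suppose Assumptions~\ref{ass:data}, \ref{ass:policy} and~\ref{ass:drpu} hold. For every $N\ge1$,
with probability at least $1-\delta$, DRPU satisfies
\[
\frac{\Reg_K}{K}\le\Opt+\teb+8B\sqrt{\frac{\CC\Gamma_D}{N}}+\frac{B}{\CC N}.
\]
\end{theorem}

\paragraph{Where $\sqrt\CC$ comes from.}
Both losses are built from the integral of $\min\{1,\CC p_t\}$, where $p_t$ is the population or
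empirical probability that the signed residual exceeds $t$. This integrand is $\CC$-Lipschitz in
$p_t$, but $2\sqrt\CC$-Lipschitz in $\sqrt{p_t}$. The square root of an empirical frequency has
fluctuations of order at most $N^{-1/2}$, however rare the event. Since we integrate over $t$,
Jensen's inequality handles all levels together. Appendix~\ref{app:drpu} gives the proof.

\subsection{Comparison with the Original Analysis}\label{sec:compare}

\paragraph{Strength.}
The hypotheses, covering radii and burn-in condition above are those of \citet{li2026}. By
$\sqrt{1+x}\le1+\sqrt x$, Theorem~\ref{thm:lspu} gives
\[
\frac{\Reg_K}{K}\le\Opt+\sqrt{\CC\eb}+8G\sqrt{\frac{\CC\eb\Comp_L}{\lambda N}}
+\sqrt{\CC\kappa}\Bigl(\frac{5b\,\Comp_L}{N}+\frac{2B}{N^2}\Bigr).
\]
With the tuned step size, this is their Theorem~4. Their explicit bound has $4\sqrt8$, $16/3$
and $4$ in place of $8$, $5$ and $2$, and one more nonnegative term.

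Their DRPU complexity is $\Comp_D=\log\bigl(8M_Z(\lceil8\CC N\rceil+1)/\delta\bigr)\ge\Gamma_D$.
Hence Theorem~\ref{thm:drpu} implies their Theorem~5 and its explicit form, whose statistical
term is
\[
10B\sqrt{\frac{\CC\Comp_D}{N}}+\frac{16B\CC\Comp_D}{N}+\frac{2B}{N}.
\]
Their additional claims on inexact minimization, and on exact recovery when $\eb=0$, are verified
after our proofs.

\paragraph{Simplicity.}
For DRPU, we no longer need the threshold grid, the covers of hinge functions and their squares,
Bernstein's inequality, its empirical version, or separate arguments for the two directions of
deviation. A single binomial estimate (Lemma~\ref{lem:binomial}) replaces them.

For LSPU, the saving is smaller. We keep the two events of the original proof, one for the
covariance and one for the correlation between features and residual. We obtain each from a
short recursion (Lemma~\ref{lem:sums}), in place of the vector Freedman inequality and of the
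matrix Chernoff bound of \citet{tropp2012}, which rests on Lieb's concavity theorem. We also
transfer the whole residual to $d^{\pi_\cp}$ in one step, without splitting it.

\section{Conclusion}

Both main theorems of \citet{li2026} follow from a telescoping sum, three short
exponential-moment estimates and Markov's inequality. Our results share the limitations of the
original ones: they need smooth log-probabilities and finite uniform covers, and the LSPU bound
needs nondegenerate score covariances.

\appendix

\section{Related Work}\label{app:rw}

The closest work is \citet{li2026}. The algorithms, the hypotheses, the covered classes and the
reduction of regret to a uniform estimate on residuals are theirs. The telescoping argument of
Lemma~\ref{lem:regret} goes back to \citet{evendar2009} and \citet{agarwal2021}.

The rate $\sqrt{\CC/N}$ for empirical CVaR is known \citep{brown2007,wang2010}.
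\citet{mhammedi2020} derive it from the dual weights, \citet{wang2023} work with quantiles, and
\citet{mansouri2026} applies relative Bernstein bounds at the population and empirical
thresholds. \citet{thomas2019} work with distribution functions, as we do, but their additive
confidence band gives a worse dependence on $\CC$. For a single random variable, our argument
loses a $\log(N+1)$ compared with the best of these bounds. That loss is harmless here, because
$\Comp_D$ already contains it.

The ingredients of our DRPU proof are classical, and we claim only their combination.
Lemma~\ref{lem:layer} joins the formula of \citet{rockafellar2000} to the standard description of
CVaR as a distortion risk measure \citep[see, e.g.,][]{huang2022}. Gaussian tail bounds for the
square root of a binomial variable are due to \citet{okamoto1959}. We prove our version by the
method of types. Averaging such a moment bound by Jensen's inequality is familiar from
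PAC-Bayesian analysis \citep{seeger2002,maurer2004}.

The two-event analysis of least squares is standard \citep{hsu2012}. Lemma~\ref{lem:sums}(i) is
a Bernstein-type bound for vectors. Its proof follows the potential method of
\citet{pinelis1994}, with $\exp\sqrt{1+\|x\|^2}$ in place of $\cosh\|x\|$.
Lemma~\ref{lem:sums}(ii) is an instance of the argument of \citet{ahlswede2002}.

\section{Omitted Details for Section~\ref{sec:lspu}}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

\begin{proof}
Smoothness gives, at every $(s,a)$,
\[
\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}+\frac{\beta\eta^2B_L^2}{2}
\ge\eta\,v_k^\top\phi_{\theta_k}(s,a)
=\eta\bigl(f_k(s,a)-f_k(s,\pi_k)-Z_{k,v_k}(s,a)\bigr).
\]
Apply $\EE_\cp$ and sum over $k$. The logarithms add up to
$\KL(\pi_\cp\|\pi_1)-\KL(\pi_\cp\|\pi_{K+1})\le\KL(\pi_\cp\|\pi_1)$. Divide by $\eta K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lspu}}\label{app:lspu}

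\begin{proof}
Write $\Gamma=\Comp_L$. Since $\Gamma\ge\log2>2/3$, we have $1+\Gamma\le5\Gamma/2$.

1) \emph{Covariance.} At each of the $M_\Sigma$ centers $\theta'$, apply
Lemma~\ref{lem:sums}(ii) to $Y=\Sigma_{\theta'}^{-1/2}\phi_{\theta'}$. By Eq.~\eqref{eq:markov}
and the burn-in condition, with probability at least $1-\delta/2$ every center satisfies
\[
\lambda_{\min}\bigl(\hE[YY^\top]\bigr)
\ge\frac78-\frac{4\kappa}{N}\log\frac{2\dd M_\Sigma}{\delta}\ge\frac34.
\]
Given $\theta\in\Theta_\lambda$ and $u\in\RR^\dd$, let $g=u^\top\phi_\theta$ and
$g'=u^\top\phi_{\theta'}$, where $\theta'$ is a nearest center. Then
$\|g'\|_N\ge\frac{\sqrt3}{2}\|g'\|_D$. Also, $\lambda\le G^2$ and
$\sqrt\lambda\|u\|\le\|g\|_D$ give $\|g-g'\|_\infty\le\lambda\|u\|/(16G)\le\|g\|_D/16$. By the
triangle inequality,
\begin{equation}\label{eq:cov}
\|g\|_N\ge\Bigl(\frac{\sqrt3}{2}\cdot\frac{15}{16}-\frac1{16}\Bigr)\|g\|_D
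\ge\frac{\|g\|_D}{\sqrt2}.
\end{equation}

2) \emph{Correlation.} Every $h\in\cH$ has $\EE_D[h]=0$ by the normal equations. It also has
$\|h\|\le Gb$ and $\EE_D\|h\|^2\le G^2\eb$. Put $\rho=G(b+\sqrt{\eb N/\Gamma})$. We may assume
$\rho>0$, since otherwise $\cH=\{0\}$. Apply Lemma~\ref{lem:sums}(i) to $Y=h/\rho$ at each of the
$M_L$ centers. By Eq.~\eqref{eq:markov}, with probability at least $1-\delta/2$ every center
satisfies
\[
\|\hE[h]\|\le\frac{(1+\Gamma)\rho}{N}+\frac{3G^2\eb}{2\rho}.
\]
Substituting $\rho$ and adding the covering radius, we obtain
\begin{equation}\label{eq:corr}
\sup_{h\in\cH}\|\hE[h]\|\le
R:=G\Bigl(4\sqrt{\frac{\eb\Gamma}{N}}+\frac{5b\Gamma}{2N}+\frac{B}{N^2}\Bigr).
\end{equation}

3) \emph{Residual.} Assume both events. Fix a round $k$, and let $v^*$, $\epsilon$ and $\phi$
belong to the pair $(f_k,\theta_k)$. Put $u=v_k-v^*$ and $g=u^\top\phi$, so that
$Z_{k,v_k}=\epsilon-g$. Since $v^*$ is feasible, first-order optimality of $v_k$ gives
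$\hE[(\epsilon-g)g]\ge0$. Hence, by Eqs.~\eqref{eq:cov} and~\eqref{eq:corr},
\begin{equation}\label{eq:chain}
\tfrac12\|g\|_D^2\le\|g\|_N^2\le u^\top\hE[\phi\epsilon]\le R\,\|g\|_D/\sqrt\lambda,
\end{equation}
and so $\|g\|_D\le2R/\sqrt\lambda$. The normal equations give $\EE_D[\epsilon g]=0$. By
Cauchy--Schwarz, coverage and Pythagoras' theorem,
\[
\EE_\cp[Z_{k,v_k}]\le\sqrt\CC\,\|\epsilon-g\|_D\le\sqrt\CC\,\sqrt{\eb+(y+z)^2},
\]
where $y=8\sqrt{\kappa\eb\Gamma/N}$ and $z=\sqrt\kappa\,(5b\Gamma/N+2B/N^2)$ sum to
$2R/\sqrt\lambda$. The last square root is at most $\sqrt{\eb+y^2}+z$.
Lemma~\ref{lem:regret} completes the proof.
\end{proof}

\paragraph{Exact recovery and inexact minimization.}
If $\eb=0$, every $\epsilon_{f,\theta}$ vanishes on the support of $d^D$. Then
$\hE[\phi\epsilon]=0$, and Eq.~\eqref{eq:chain} gives $v_k=v^*$. Next, suppose $v_k$ only
minimizes the empirical loss to within $\zeta_k$. Step~3 applies to the exact minimizer
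$\widehat v$, and first-order optimality of $\widehat v$ gives
$\|(v_k-\widehat v)^\top\phi\|_N^2\le\zeta_k$. By Eq.~\eqref{eq:cov}, the bound on
$\EE_\cp[Z_{k,v_k}]$ grows by at most $\sqrt{2\CC\zeta_k}$.

\section{Omitted Details for Section~\ref{sec:drpu}}\label{app:drpu}

\subsection{The Robust Loss as a Tail Integral}

For a distribution $Q$ on $\cS\times\cA$ and a function $Z$ with values in $[-B,B]$, define
\[
T_Q(Z)=-B+\int_{-B}^B\min\{1,\CC\,Q(Z>t)\}\dt.
\]

\begin{lemma}[Tail Integral Formula]\label{lem:layer}
For $\CC\ge1$,
\[
T_Q(Z)=\max_{0\le w\le\CC,\ \EE_Q[w]=1}\EE_Q[wZ]
=\min_{\tau\in\RR}\bigl\{\tau+\CC\,\EE_Q[(Z-\tau)_+]\bigr\}.
\]
\end{lemma}

\begin{proof}
For a feasible weight, $\EE_Q[wZ]=-B+\int_{-B}^B\EE_Q[w\mathbf 1\{Z>t\}]\dt$, and the integrand
is at most $\min\{1,\CC\,Q(Z>t)\}$. To attain this for all $t$ at once, assign weight $\CC$ to
points in decreasing order of $Z$ until $\EE_Q[w]$ reaches $1$, using a smaller weight at the
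last point if needed. For $\tau\in[-B,B]$,
\[
\tau+\CC\,\EE_Q[(Z-\tau)_+]=-B+\int_{-B}^\tau1\dt+\int_\tau^B\CC\,Q(Z>t)\dt\ge T_Q(Z).
\]
Equality holds at $\tau=\inf\{t\ge-B:\CC\,Q(Z>t)\le1\}$, because tails are nonincreasing. No
other $\tau$ does better, since the objective has slope $1-\CC\le0$ below $-B$ and slope $1$
above $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drpu}}

\begin{proof}
Let $P=d^D$, and let $\hP$ be the empirical distribution. By Lemma~\ref{lem:layer},
\[
\ell_k(v)=\max_\pm T_P(\pm Z_{k,v}),\qquad\widehat\ell_k(v)=\max_\pm T_{\hP}(\pm Z_{k,v}),
\]
and each $T_Q$, being a maximum of weighted averages, is $1$-Lipschitz in the sup norm.

Fix $Z$ with values in $[-B,B]$, and put
\[
H_t=\sqrt{\hP(Z>t)}-\sqrt{P(Z>t)},\qquad U(Z)=\frac1{2B}\int_{-B}^BNH_t^2\dt.
\]
The map $x\mapsto\min\{1,\CC x^2\}$ is $2\sqrt\CC$-Lipschitz. With Cauchy--Schwarz, this gives
\[
|T_{\hP}(Z)-T_P(Z)|\le2\sqrt\CC\int_{-B}^B|H_t|\dt\le4B\sqrt{\frac{\CC\,U(Z)}{N}}.
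\]
By Jensen's inequality and Lemma~\ref{lem:binomial},
\[
\EE\bigl[e^{U(Z)}\bigr]\le\frac1{2B}\int_{-B}^B\EE\bigl[e^{NH_t^2}\bigr]\dt\le N+1.
\]
Apply Eq.~\eqref{eq:markov} to the $M_Z$ centers of an $r$-cover of $\cZ$ and to their negatives.
With probability at least $1-\delta$, all of them satisfy $U\le\Gamma_D$. On this event, for
every $k$ and every $\|v\|\le\Vm$,
\[
|\widehat\ell_k(v)-\ell_k(v)|\le\Delta:=4B\sqrt{\CC\Gamma_D/N}+2r.
\]
The weight $d^{\pi_\cp}/d^D$, with $0/0=0$, is feasible in the definition of $\ell_k$. Thus, for
every $\|v\|\le\Vm$,
\[
\EE_\cp[Z_{k,v_k}]\le\ell_k(v_k)\le\widehat\ell_k(v_k)+\Delta
\le\widehat\ell_k(v)+\Delta\le\ell_k(v)+2\Delta.
\]
Minimize over $v$, note that $4r=B/(\CC N)$, and apply Lemma~\ref{lem:regret}.
\end{proof}

\paragraph{Inexact minimization.}
If $v_k$ only minimizes $\widehat\ell_k$ to within $\zeta_k$, the last display gains an additive
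$\zeta_k$.

\section{Technical Lemmas}

\begin{lemma}[Square Root of a Binomial]\label{lem:binomial}
If $N\widehat p\sim\textup{Binomial}(N,p)$, then
$\EE\bigl[e^{N(\sqrt{\widehat p}-\sqrt p)^2}\bigr]\le N+1$.
\end{lemma}

\begin{proof}
Fix $q\in\{0,1/N,\dots,1\}$, and read any factor with exponent zero as $1$. We use
$\binom{N}{Nq}q^{Nq}(1-q)^{N(1-q)}\le1$, and then $x\le e^{x-1}$ for each base:
\[
\Pr[\widehat p=q]\le\Bigl(\sqrt{\frac pq}\Bigr)^{2Nq}\Bigl(\frac{1-p}{1-q}\Bigr)^{N(1-q)}
\le e^{2N(\sqrt{pq}-q)}\,e^{N(q-p)}=e^{-N(\sqrt q-\sqrt p)^2}.
\]
So each of the $N+1$ values of $q$ contributes at most $1$ to the expectation.
\end{proof}

Part (ii) of the next lemma uses the Golden--Thompson inequality: $\tr e^{S+X}\le\tr(e^Se^X)$ for
real symmetric matrices $S$ and $X$ \citep{golden1965,thompson1965}.

\begin{lemma}[Sums of Random Vectors]\label{lem:sums}
Let $Y,Y_1,\dots,Y_N$ be i.i.d.\ in Euclidean $\RR^\dd$.
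\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\EE[Y]=0$ and $\|Y\|\le1$, then
$\EE\exp\bigl\|\sum_iY_i\bigr\|\le\exp\bigl(1+\tfrac32N\,\EE\|Y\|^2\bigr)$.
\item If $\EE[YY^\top]=I$ and $\|Y\|^2\le\kappa$, then
$\EE\exp\bigl(-\tfrac1{4\kappa}\lambda_{\min}(\sum_iY_iY_i^\top)\bigr)
\le\dd\,e^{-7N/(32\kappa)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $F(x)=\sqrt{1+\|x\|^2}$ is $1$-Lipschitz and at least $\max\{1,\|x\|\}$. Fix $x$
and let $W=F(x+Y)-F(x)$, so that $|W|\le\|Y\|\le1$. Concavity of the square root gives
$W\le(2x^\top Y+\|Y\|^2)/(2F(x))$, and hence $\EE[W]\le\frac12\EE\|Y\|^2$. Since
$e^W\le1+W+W^2$,
\[
\EE\,e^{F(x+Y)}\le e^{F(x)}\exp\bigl(\tfrac32\EE\|Y\|^2\bigr).
\]
Apply this to one summand at a time, conditionally on the earlier ones, starting from $F(0)=1$.

(ii) The matrix $X=YY^\top/(4\kappa)$ has eigenvalues in $[0,1/4]$, where
$e^{-x}\le1-x+x^2/2\le1-7x/8$. Thus $\EE[e^{-X}]\preceq e^{-7/(32\kappa)}I$. For fixed symmetric
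$S$, Golden--Thompson gives
\[
\EE\tr e^{-S-X}\le\tr\bigl(e^{-S}\,\EE[e^{-X}]\bigr)\le e^{-7/(32\kappa)}\tr e^{-S}.
\]
Iterate in the same way from $\tr e^{0}=\dd$, and use $e^{-\lambda_{\min}(S)}\le\tr e^{-S}$.
\end{proof}

\end{document}
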